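# Sparsity Thresholds for Lifting Community Hierarchies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stable communities of Balcan and Liang are defined through nearest neighbor lists, which for a sparse network are obtained by lifting the graph with a diffusion kernel. We determine how much sparsity this step can absorb in a binary tree block model of fixed depth, with level eigenvalues $\theta_1>\theta_2>\cdots$ and average degree $(\ln n)^{\omega(1)}\le d\le n^{o(1)}$. Let $d_j=\exp\sqrt{\ln(\theta_1/\theta_j)\ln n}$. If $d=o(d_j)$, then no combination of walk counts with nonrandom nonnegative coefficients gives a community of level $j$ the stability that their algorithm requires. This holds even if every point is rescaled by a weight chosen with knowledge of the graph and of the planted hierarchy. It also holds for kernels of PageRank type, provided no power of $d$ is within a constant factor of $n$. A matching construction succeeds whenever $d/d_j\to\infty$. Since $d_1=1$, the obstruction affects only sub-communities.

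**Keywords:** community detection, hierarchical structure, diffusion kernel, lower bound.

## 1 Introduction

Communities in networks often contain smaller communities, and one would like to recover all of them together. Balcan and Liang [2] formalized this goal through $(\alpha,\beta,\nu)$-stable communities. They gave a polynomial time algorithm whose output hierarchy has a node close to every stable community with $\beta\ge5/6$ (see also [3]).

Stability is a property of nearest neighbor lists that are as long as the community itself. A sparse graph does not supply such lists, so it must first be lifted to an affinity between all pairs of points [1]. Balcan and Liang propose the diffusion kernel $\exp\{\lambda A\}$ as a remedy for sparsity, and on their real data it does much better than ranking by adjacency. They leave the study of other neighborhood functions to future work. The reach of their guarantee thus depends on which communities a lifting can make stable.

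Rankings by walks have been analyzed mostly for flat partitions. Common neighbors identify the blocks of a sufficiently dense block model [14], and personalized PageRank has been studied in block models in [6,5]. Long walks are known to be dominated by the degree of their endpoint [9,7]. Closest to our work, Li, Chien and Milenkovic [7] use variance bounds and experiments on two blocks to argue that long walks remain discriminative once they are divided by the degree. Hierarchical block models have been studied through spectral partitioning [8] and detectability [12]. These works suggest that a suitable kernel with a suitable normalization should expose a whole hierarchy in a very sparse graph.

In this paper we show that this is false below the top level. We consider a planted binary hierarchy whose $j$th level has eigenvalue $\theta_j$, with average degree $d$ above every power of $\ln n$ and below every power of $n$. We allow any nonrandom nonnegative coefficients on the walk lengths, and any positive weight for each point. The degree needed to make level $j$ stable is, up to a constant factor,
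$$d_j=\exp\sqrt{\ln(\theta_1/\theta_j)\,\ln n}.$$
For random walk kernels with the usual division by the degree, it is $d_j^{\sqrt2}$. Our lower bounds for kernels built on a normalized adjacency matrix exclude the degrees for which some power of $d$ is comparable to $n$. We know of no earlier lower bound that covers all coefficients and all weights. Note that $d_j$ increases with $\theta_1$: a sharper top split makes the sub-communities harder to expose.

The idea is as follows. A walk needs about $\ell=\ln n/\ln d$ steps to reach a typical point, and by then level $j$ is weaker than level 1 by a factor $(\theta_j/\theta_1)^\ell$. The strength with which a point belongs to its top-level community fluctuates by about $d^{-1/2}$. Weights can cancel the fluctuation at either end of a walk, but they cannot cancel the product of the two, which has order $1/d$. The threshold is the degree at which $(\theta_j/\theta_1)^\ell=1/d$.

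Section 2 specifies the model. Section 3 proves the lower bounds, Section 4 gives the matching liftings, and Section 5 concludes.

## 2 Lifting Model

Let $V$ be a set of $n$ points. Each point $x$ has a list that ranks all of $V$, and $N_t(x)$ denotes the first $t$ points of this list. We begin with the notion of community from [2]. As in the description given there, the conditions are evaluated after the bad points are removed.

**Definition 1.** *A set $W$ is an $\alpha$-compact blob if $|N_{|W|}(x)\setminus W|\le\alpha n$ for all $x\in W$, and $|N_{|W|}(x)\cap W|\le\alpha n$ for all $x\notin W$. A set $C$ is $(\alpha,\beta,\nu)$-stable if one can delete a set $B$ of at most $\nu n$ bad points from $V$ and from all lists, so that $G=C\setminus B$ is nonempty and*

- *each $x\in G$ lies in an $\alpha$-compact blob $W_x\subseteq G$ with $|W_x|>6(\alpha+\nu)n$;*
- *at least a $\beta$ fraction of each $W_x$ is great, where $y$ is great if $|N_{|G|}(y)\setminus G|\le\alpha n$;*
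- *each remaining point $y\notin G$ has $|N_{|G|}(y)\cap G|\le\alpha n$.*

Points outside $B$ are called good. Theorem 1 of [2] states that, given $\alpha$ and $\nu$, their algorithm outputs a hierarchy in which every such $C$ with $\beta\ge5/6$ differs from some node in at most $\nu n$ points.

Our graphs come from a balanced binary tree block model [8]. Fix a depth $h$ and constants $1=\theta_0>\theta_1>\dots>\theta_h>\theta_{h+1}=0$, and put $q=2^h$. Halving $V$ recursively gives $2^l$ *planted communities* at each level $l\le h$. Those of level $h$ are called *blocks*. Let $E_l$ be the matrix that averages a vector over each community of level $l$. Put $\Pi_0=E_0$ and $\Pi_l=E_l-E_{l-1}$, and let
$$M=\sum_{l=0}^h(\theta_l-\theta_{l+1})E_l=\sum_{l=0}^h\theta_l\Pi_l .$$
This matrix is symmetric and stochastic. For $k\ge1$, the entries of $M^k$ lie between $(1-\theta_1)/n$ and $q/n$, and they equal $(1+O(\theta_1^k))/n$.

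**Definition 2.** *In the planted hierarchy of degree $d$, each pair $e=\{x,y\}$ of distinct points is an edge independently with probability $p_e=dM_{xy}$.*

Throughout, $n\to\infty$ and $(\ln n)^{\omega(1)}\le d\le n^{o(1)}$. We write whp for "with probability tending to one". Let $A$ be the adjacency matrix and $D$ the diagonal matrix of degrees. For a fixed $s\in[0,1/2]$, let
$$J=(D/d)^{-s},\qquad L=J(A/d)J .$$

**Definition 3.** *A walk kernel is a matrix $K=\sum_{k\ge0}c_kL^k$, where the $c_k\ge0$ are nonrandom and $\sum_kc_k\|L\|^k<\infty$ whp. Given weights $g:V\to(0,\infty)$, each point $x$ lists the points $y$ by decreasing $g(y)K(x,y)$. Ties are broken by independent uniform labels $\omega(x,y)\in[0,1]$.*

**Note 1.** The coefficients may depend on $n$ and on all parameters of the model. The case $s=0$ includes the direct and diffusion liftings of [2], common neighbors, and the Katz index. The case $s=1/2$ includes personalized and heat kernel PageRank, for which $g=\deg^{1/2}$, and their degree-normalized versions, for which $g=\deg^{-1/2}$. The weights may depend on the graph and on the planted hierarchy, so cosine normalization and doubly stochastic scaling are also covered.

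**Note 2.** We call $d$ *non-resonant* if $\min_{k\in\mathbb N}|\ln(d^k/n)|\to\infty$. We need this condition only for the lower bounds with $s>0$. Any degree sequence in our range becomes non-resonant after multiplication by a suitable factor $1+o(1)$.

## 3 Lower Bound for Walk Liftings

We say that a system of lists *hides level $j$* if $|C\triangle S|\ge|S|/3$ for every planted community $S$ of level $j$ and every set $C$ that is $(\alpha,\beta,\nu)$-stable for some $\alpha,\nu\ge0$ and $\beta\ge5/6$.

**Theorem 1.** *Let $2\le j\le h$ and let $K$ be a walk kernel. Suppose that $s=0$ or that $d$ is non-resonant.*

*(a) If $d/d_j\to0$, then whp level $j$ is hidden for all weights $g$ simultaneously.*

*(b) If $s=1/2$ and $d/d_j^{\sqrt2}\to0$, then whp level $j$ is hidden for $g=\deg^{-1/2}$.*

The theorem follows from Lemma 5, which shows that two sibling communities rank a random sample of points in the same way. Lemmas 1–3 describe the fluctuations of walks, and Lemma 4 applies them to $K$.

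We first fix some notation. It suffices to argue along subsequences, so we may assume that there is an integer $\ell=\ln n/\ln d+O(1)$ with
$$d^{\ell}/n\to\infty,\qquad d^{\ell-1}/n\to\tau\in[0,\infty).$$
Here $\tau=0$ if $d$ is non-resonant. Note that $\ell\to\infty$, $\ell=o(\ln n)$, and every fixed power of $\ell$ is $d^{o(1)}$. Put $\rho=\theta_j/\theta_1$. For $\gamma>0$ and $d_*=d_j^{1/\sqrt\gamma}$ we have
$$\ln\big(d^{\gamma}\rho^{\ln n/\ln d}\big)=\gamma\Big(1+\frac{\ln d_*}{\ln d}\Big)\ln\frac d{d_*}. \tag{1}$$
Hence $d\rho^\ell\to0$ in case (a), and $\sqrt d\,\rho^\ell\to0$ in case (b).

For vectors on $V$ we use the norm $\|v\|^2=\frac1n\sum_xv(x)^2$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the usual operator and Frobenius norms. The symbols $O_P$ and $o_P$ refer to the randomness of the graph, the labels, and any sampled points. Sampled points are always independent, and each is uniform in $V$ or in a planted community. By Markov's inequality, a vector of norm $O(a)$ has value $O_P(a)$ at a sampled point. Likewise, a matrix of Frobenius norm $O(a)$ has entry $O_P(a/n)$ at a sampled pair.

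Let $H=(A-\mathbb EA)/\sqrt d$ and $\delta=\sqrt{\ln n/d}$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $L$, with orthonormal eigenvectors $\phi_i$. The graph is connected whp, and we take $\phi_1>0$. Let $P$ be the orthogonal projection onto the span of $\phi_1,\dots,\phi_q$.

An index $i\le q$ has *level* $l$ if $2^{l-1}<i\le2^l$. Let $\chi_1=\mathbf 1$. For $l\ge1$, let the vectors $\chi_i$ of level $l$ be those that take the values $\pm2^{(l-1)/2}$ on the two halves of one community of level $l-1$ and vanish elsewhere, one for each such community. They form an orthonormal basis of the range of $\Pi_l$.

**Lemma 1.** *The following hold whp.*

*(i) If $i\le q$ has level $l$, then $\mu_i=\theta_l+O(d^{-1/2})$ and $\|\phi_i-\Pi_l\phi_i\|=O(d^{-1/2})$.*

*(ii) Both $H$ and $T=\sqrt d\,L(I-P)$ have norm at most $2+O(\delta)$, and $\|T-H\|_F=O(\delta\sqrt n)$.*

*(iii) The span of the $\phi_i$ of level $l$ has a basis $\tilde\chi_i=\chi_i+\eta_i/\sqrt d$ such that, with the product taken entrywise,*
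$$\big\|\eta_i-\big(\theta_l^{-1}H\chi_i-s\,\chi_i\cdot H\mathbf 1\big)\big\|=o(1).$$

*Proof.* We use the following result [4, Theorem 3.2 and (2.4)]. Suppose a graph has independent edges and maximum expected degree $\bar d\ge4$, with $\bar d^5\max_ep_e\le n^{-1/13}$. Then whp $\|A-\mathbb EA\|\le2\sqrt{\bar d}+O(\sqrt{\ln n})$. This gives the bound on $\|H\|$.

Put $\Delta=A/d-M$, which differs from $H/\sqrt d$ by a diagonal matrix of norm $O(1/n)$. Put $\Xi=\operatorname{diag}(\Delta\mathbf 1)=D/d-I$. By Chernoff's bound, whp $\|\Xi\|=O(\delta)$, so $J=I-s\Xi+O(\delta^2)$. By Chebyshev's inequality, whp $|\mathbf 1_Q^\top\Delta\mathbf 1_{Q'}|\le n/d$ for all blocks $Q,Q'$.

We have $L=JMJ+J\Delta J$ and $\|(J-I)M\|_F=O(\|\Delta\mathbf 1\|)=O(d^{-1/2})$. Thus $\|L-M\|=O(d^{-1/2})$. Weyl's inequality and the constant gaps between the distinct eigenvalues of $M$ give (i).

The matrix $JMJ$ is positive semidefinite of rank $q$, so $|\mu_i|\le\|J\Delta J\|$ for $i>q$. Also $\|\sqrt dJ\Delta J-H\|=O(\delta)$, which bounds $\|T\|$. The difference $T-\sqrt dJ\Delta J=\sqrt d(JMJ-LP)$ has rank at most $2q$ and norm at most 5. This gives (ii).

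For (iii), let $w=\theta_l^{-1}\Delta\chi_i-s\Xi\chi_i$. Since $L=M+\Delta-s(\Xi M+M\Xi)+O(\delta^2)$, we get
$$L(\chi_i+w)=\theta_l(\chi_i+w)+M(w-s\Xi\chi_i)+O(\delta^2).$$
The middle term depends only on the block averages of $\Delta\chi_i$ and $\Xi\chi_i$, so it is $O(1/d)$. By (i), $\chi_i+w$ is therefore within $O(\delta^2)=o(d^{-1/2})$ of its projection $\tilde\chi_i$ onto the eigenvectors of level $l$. These projections have Gram matrix $I+o(1)$, so they form a basis. □

To treat the rest of the spectrum, we use the known correspondence between Chebyshev polynomials and paths [15], together with centered path sums of the kind used in [10,11]. Define $U_{-1}=0$, $U_0=1$ and $U_{k+1}(z)=zU_k(z)-U_{k-1}(z)$. The polynomial $U_k$ is monic, its zeros lie in $[-2,2]$, and
$$U_k(2\cosh t)=\sum_{i=0}^ke^{(k-2i)t}.$$
It follows that $|U_k(z)|\le U_k(z_0)$ for real $z$ whenever $z_0\ge\max(|z|,2)$. Since $\ell\sqrt\delta\to0$, both $U_k(H)$ and $U_k(T)$ have norm $O(\ell)$ for $k\le3\ell$.

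A *path* is a sequence of distinct points. Write $H_\gamma$ for the product of $H_e$ over the edges of a path $\gamma$. Let $\Sigma_k(x,y)$ be the sum of $H_\gamma$ over all paths of length $k$ from $x$ to $y$, with $\Sigma_0=I$ and $\Sigma_{-1}=0$. Finally, let
$$Z_k=\sqrt n\;U_k(\sqrt dL)(I-P).$$

**Lemma 2.** *For sampled points $x,y$, we have $\sum_{k\le3\ell}|Z_k(x,y)-\sqrt n\,\Sigma_k(x,y)|=o_P(1)$.*

*Proof.* Define $R_k$ by $H\Sigma_k=\Sigma_{k+1}+\Sigma_{k-1}+R_k$. We first show that $\mathbb E\|R_k\|_F^2=O(n/d)$. Put $v_e=\mathbb EH_e^2\le M_e$, and recall that products of the $H_e$ over distinct edge sets are orthogonal. The entry $(H\Sigma_k)(x,y)$ is the sum of $H_{xz}H_\gamma$ over paths $\gamma=(z=\gamma_0,\dots,\gamma_k=y)$ with $z\ne x$. There are three cases.

- The paths that avoid $x$ contribute $\Sigma_{k+1}(x,y)$.
- Suppose $\gamma_1=x$, and let $\gamma'$ be the part of $\gamma$ from $x$ to $y$. We have $H_e^2=v_e+(1-2p_e)d^{-1/2}H_e$ and $\sum_{z\notin\gamma'}v_{xz}=1-O(d/n)$. So these paths contribute $\Sigma_{k-1}(x,y)$ plus an error. By orthogonality, the second moments of the errors sum over $y$ to $O(1/d)$.
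- Suppose $\gamma_i=x$ with $i\ge2$. Then $xz$ is not an edge of $\gamma$, and each edge set arises twice. Since $v_{xz}\le q/n$, the second moments sum over $y$ to $O(k/n)$.

This proves the bound on $R_k$.

Now suppose that matrices satisfy $\Theta_{-1}=0$, $\Theta_0=I$ and $\Theta_{k+1}=T'\Theta_k-\Theta_{k-1}-R'_k$. By induction,
$$U_k(T')-\Theta_k=\sum_{i<k}U_{k-1-i}(T')R'_i .$$
We apply this first with $T'=H$ and $\Theta_k=\Sigma_k$. We then apply it with $T'=T$, $\Theta_k=U_k(H)$ and $R'_k=(T-H)U_k(H)$. By Lemma 1(ii),
$$\sum_{k\le3\ell}\|U_k(T)-\Sigma_k\|_F=O_P(\ell^4\delta\sqrt n)=o_P(\sqrt n).$$
Finally, $U_k(T)-U_k(\sqrt dL)(I-P)=U_k(0)P$ has Frobenius norm at most $\sqrt q$. □

The next lemma shows that the limit law of these entries does not depend on the blocks of their endpoints.

**Lemma 3.** *Let $X=A^{\ell-1}$ and $Z=\sum_{k=\ell}^{3\ell}\hat b_kZ_k$, where the $\hat b_k\ge0$ are nonrandom and $\sum_k\hat b_k^2=1$. Sample a fixed number of points, called terminals, from prescribed blocks. Consider the variables*
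$$Z(x,y),\qquad X(x,y),\qquad (H\mathbf 1_Q)(x),$$
*over all unordered pairs $\{x,y\}$ of terminals, all terminals $x$, and all blocks $Q$. They converge jointly in law to independent variables with laws $N(0,1)$, $\mathrm{Poisson}(\tau)$ and $N(0,(M\mathbf 1_Q)(x))$, respectively.*

*Proof.* Condition on the terminals, which are distinct whp. Let $Y_k(x,y)$ be $\sqrt n\,\Sigma_k(x,y)$ restricted to paths with no terminal in their interior. The restriction removes a term of variance $O(\ell/n)$. By Lemma 2, we may therefore replace $Z$ by $Y=\sum_k\hat b_kY_k$. Put $\ell_0=\ell$ if $\tau=0$ and $\ell_0=\ell-1$ otherwise, so that $n/d^{\ell_0}=O(1)$.

We use the method of moments. Take a product of $r$ variables $Y_k(x,y)$ with lengths in $[\ell_0,3\ell]$, and let $m$ be the sum of these lengths. Its expectation is a sum over $r$-tuples of paths in which every edge that is used at all is used at least twice. Call a tuple *tangled* if two unequal paths in it share an interior point.

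*Tangled tuples.* Suppose the union of a family of paths has $e$ edges and $v$ interior points, and call $c=e-v$ its *excess*. Reveal the paths one at a time, regarding the terminals as already seen. The new edges fall into runs, each leading from a seen point through unseen points to a seen point. Each run raises the excess by one. In particular, every path with a new edge raises the excess.

Deleting the last edge of each run leaves a forest with one terminal in each component. A path with given endpoints is determined by which of the $c$ deleted edges it uses. A run is determined, up to renaming interior points, by its endpoints and its length. So, up to renaming, there are at most $(C\ell^3)^c$ tuples of excess $c$, where $C$ is a constant.

We have $|\mathbb EH_e^t|\le p_ed^{-t/2}$ for $t\ge2$. When we sum over the names of the interior points, each forest edge gives a factor at most $d$, and each deleted edge gives a factor at most $qd/n$. So each shape contributes at most
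$$q^c\,n^{r/2-c}\,d^{-(m-2e)/2}. \tag{2}$$
Since $m\ge2e$, the shapes with $c>r/2$ contribute $\ell^{O(1)}n^{-1/2}$ in total. For a tangled tuple with $c\le r/2$, we claim that
$$m-2e\ge\ell_0(r-2c)+1. \tag{3}$$

To see this, build a subfamily $I_1$ greedily. Start with two unequal paths that share an interior point, and add a path whenever it has a new edge. Build $I_2$ greedily from the remaining paths, starting from the empty family. Each subfamily has at most $c$ members. Together they cover every edge twice, because an edge used by a path outside $I_1$ is covered by both, and any other edge is used twice within $I_1$.

If $|I_1|+|I_2|<2c$, the leftover paths have total length at least $\ell_0(r-2c+1)$, which gives (3). Otherwise $|I_1|=|I_2|=c$. Then the two starting paths have excess 2. They must share an edge, since edge-disjoint paths with a common interior point have excess at least 3. Also $I_2$ has excess $c$, so it covers every edge. The shared edge is thus covered three times by $I_1\cup I_2$, and (3) follows again.

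By (2) and (3), the tangled tuples contribute at most $\ell^{O(1)}d^{-1/2}$. This is still $o(1)$ after we expand each factor $Y$ into its $O(\ell)$ terms.

*Untangled tuples.* Here the paths fall into classes of equal paths, and different classes have disjoint interiors. Give each walk of length $k$ from $x$ to $y$ the weight $\prod M_e$. The total weight is $(1+o(1))/n$. Walks that repeat a point, or whose interior meets a given set of $O(\ell)$ points, have total weight $O(\ell^2/n^2)$. Hence, uniformly over the choices for the other classes, a class of $t\ge2$ paths of length $k$ contributes the factor
$$(1+o(1))(n/d^k)^{t/2-1}.$$
For a class of factors $Y$, we multiply by $\hat b_k^t$ and sum over $k$. The limit is 1 if $t=2$ and 0 if $t\ge3$. When $\tau>0$, a class of factors $Y_{\ell-1}$ gives $\tau^{1-t/2}$. No class mixes different pairs of terminals, or mixes $Y$ with $Y_{\ell-1}$.

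These limits are the cumulants of $N(0,1)$ and of $(\mathrm{Poisson}(\tau)-\tau)/\sqrt\tau$. Both laws are determined by their moments. So the variables $Y$, and $Y_{\ell-1}$ when $\tau>0$, converge to independent variables with these laws.

*Edges at the terminals.* Let $\mathbf S$ be the vector of the sums $(H\mathbf 1_Q)(x)$, with the negligible terms between terminals omitted. A direct calculation shows that $\mathbb Ee^{\langle t,\mathbf S\rangle}$ converges to the moment generating function of the stated normal law.

Tilt the law of the graph by $e^{\langle t,\mathbf S\rangle}$. The edges stay independent, and only the probabilities of edges at terminals change, by factors $1+O(d^{-1/2})$. We can couple the two graphs so that each such $H_e$ changes by $O(d^{-1/2}/n)$ in mean square. Condition on these edges and use orthogonality of the inner parts of the paths. Each variable $Y$ or $Y_{\ell-1}$ then changes by $O(d^{-1/2})$ in mean square. Thus, for every bounded Lipschitz function $\Psi$ of these variables,
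$$\mathbb E\big[\Psi e^{\langle t,\mathbf S\rangle}\big]=\mathbb E\Psi\cdot\mathbb Ee^{\langle t,\mathbf S\rangle}+o(1).$$
The exponentials are uniformly integrable, so $\mathbf S$ is independent of the path variables in every joint limit.

*The counts $X$.* The distance from $x$ to $y$ is at most $k$ with probability $O(d^k/n)$. If $\tau=0$, this gives $X(x,y)=0$ whp. If $\tau>0$, then $s=0$ and the distance is at least $\ell-1$ whp. In that event
$$X(x,y)=d^{(\ell-1)/2}\,U_{\ell-1}(\sqrt dL)(x,y).$$
We split the right side along $P$ and $I-P$. Lemmas 1(i) and 2 give $X(x,y)=\tau+\sqrt\tau\,Y_{\ell-1}(x,y)+o_P(1)$, as required. □

We now separate the part of the kernel that can distinguish siblings at level $j$. This is where the coefficients must be nonnegative. Put $q_0=2^{j-1}$.

**Lemma 4.** *There are a matrix $Z$ as in Lemma 3, numbers $\kappa,\sigma\ge0$, and numbers $a_1\ge\dots\ge a_q\ge0$ that depend on the graph, such that for sampled $x,y$,*
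$$nK(x,y)=\kappa X(x,y)+\sigma Z(x,y)+\sum_{i\le q_0}a_i\phi_i(x)\phi_i(y)+O_P(a_2\rho^\ell). \tag{4}$$
*Moreover, whp $a_i\le2(\theta_l/\theta_1)^\ell a_2$ for every $i$ of level $l\ge2$. If $a_2=0$, the error in (4) is zero whp.*

*Proof.* Since $zU_k=U_{k+1}+U_{k-1}$, every monomial is a nonnegative combination of the $U_k$. Hence $K=\sum_kb_kU_k(\sqrt dL)$ with nonrandom $b_k\ge0$. The rearrangement is justified by absolute convergence at $\sqrt d\|L\|$.

By the distance bound in the last proof, whp the terms with $k<\ell$ contribute exactly $\kappa X(x,y)$ to $nK(x,y)$, where $\kappa=nb_{\ell-1}d^{-(\ell-1)/2}$. When $\tau=0$, both quantities are zero whp.

Put $a_i=\sum_{k\ge\ell}b_kU_k(\sqrt d\mu_i)$. On the range of $P$, the terms with $k\ge\ell$ contribute $\sum_{i\le q}a_i\phi_i(x)\phi_i(y)$. For $i$ of level $l\ge2$ and $k\ge\ell$,
$$\frac{U_k(\sqrt d\mu_i)}{U_k(\sqrt d\mu_2)}\le\Big(\frac{\sqrt d\mu_i+2}{\sqrt d\mu_2-2}\Big)^k\le2(\theta_l/\theta_1)^\ell .$$
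This proves the bound on $a_i$, and it places the indices $i>q_0$ in the error term.

On the range of $I-P$, the terms with $\ell\le k\le3\ell$ contribute $\sigma Z(x,y)$, where $\sigma^2=n\sum_{k=\ell}^{3\ell}b_k^2$ and $\hat b_k=\sqrt n\,b_k/\sigma$. If $\sigma=0$, we take $Z=Z_\ell$. For $k>3\ell$ and $|z|\le3$, we have $|U_k(z)|\le5^k\le d^{-0.4k}U_k(\sqrt d\mu_2)$. So the remaining terms contribute at most
$$nd^{-1.2\ell}a_2\le n^{-0.2}a_2\le\rho^\ell a_2 .$$
Finally, $a_2=0$ forces $b_k=0$ for all $k\ge\ell$. □

Let $S,S'$ be sibling communities of level $j$, and sample $y_1,\dots,y_r$ from $V$. Each point $x$ lists these points in some order $\pi_x$, which depends on $g$. Hold the graph, the labels and the sample fixed. Let $\mathrm{TV}(g)$ be the total variation distance between the laws of $\pi_x$ for uniform $x\in S$ and for uniform $x\in S'$.

**Lemma 5.** *Fix $r$. In case (a) of Theorem 1, $\sup_g\mathrm{TV}(g)=o_P(1)$. In case (b), $\mathrm{TV}(\deg^{-1/2})=o_P(1)$.*

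*Proof.* Give each $x\in S\cup S'$ the feature vector
$$\mathbf v(x)=\Big((\eta_i(x))_{i\le q_0},\ \big(Z(x,y_a),\,X(x,y_a),\,\omega(x,y_a)\big)_{a\le r}\Big).$$

*The features have the same law on $S$ and $S'$.* By Lemma 1(iii), $\eta_i(x)=(Hf_i)(x)+o_P(1)$, where $f_i=\theta_l^{-1}\chi_i-s\chi_i(x)\mathbf 1$ and $l<j$ is the level of $i$. The vectors $f_i$ do not depend on the choice of $x\in S\cup S'$, and they are constant on communities of level $j-1$. So the covariances $\Gamma_{ii'}=(M(f_i\cdot f_{i'}))(x)$ do not depend on this choice either. The $f_i$ are linearly independent because $s\ne1$, and $M$ has positive entries, so $\Gamma$ is nonsingular.

Apply Lemma 3 to the $y_a$ and two points sampled from $S$. The feature vectors of the two points converge to independent samples from
$$\mathcal L=N(0,\Gamma)\otimes\big(N(0,1)\otimes\mathrm{Poisson}(\tau)\otimes\mathrm{Unif}[0,1]\big)^{\otimes r}.$$
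By Chebyshev's inequality, the empirical law of $\mathbf v$ on $S$ converges weakly to $\mathcal L$ in probability. The same holds on $S'$.

Weak convergence to an absolutely continuous law in Euclidean space is uniform over convex Borel sets [13]. We apply this for each value of the integer coordinates. Thus both empirical laws are within $o_P(1)$ of $\mathcal L$ on all convex Borel sets at once.

*An anti-concentration bound.* Put $\psi_i=\phi_i/\phi_1$. Levels 0 and 1 have one index each, so $\psi_2$ equals $\tilde\chi_2/\tilde\chi_1$ times a factor $\pm(1+o(1))$ that depends only on the graph. At a sampled point,
$$\sqrt d\,(\tilde\chi_2/\tilde\chi_1-\chi_2)=\eta_2-\chi_2\eta_1+o_P(1).$$
As above, the empirical law of this quantity on each block tends to a nondegenerate normal law. Therefore, for any sequence $R\to\infty$, whp
$$|\psi_2(y_a)-z|\ge\frac1{R\sqrt d}, \tag{5}$$
where $z$ is any given function of the graph, the other sampled points, and the block of $y_a$. We choose $R\le\ell$ so that $R^2d\rho^\ell\to0$ in case (a), and $R^2\sqrt d\rho^\ell\to0$ in case (b).

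*Reduction to slabs.* Expand $\phi_i$, for $i\le q_0$, in the basis $\tilde\chi_1,\dots,\tilde\chi_{q_0}$, and let $t_i$ be its coordinate vector. The matrix with rows $t_i$ has singular values $1+o(1)$. On $S\cup S'$ we have
$$\phi_i(x)=\gamma_i+\langle t_i,\eta(x)\rangle/\sqrt d,$$
where the $\gamma_i=O(1)$ do not depend on $x$, and $|\gamma_2|=1+o(1)$. So the main terms of (4) with $y=y_a$ form one affine function $\Lambda_a(\mathbf v(x))$ on all of $S\cup S'$.

Write $g_a=g(y_a)$. Let $\pi'_x$ be the order obtained by sorting the values $g_a\Lambda_a(\mathbf v(x))$, with ties broken by the labels. The feature vectors that produce a given order form a convex set. Hence the laws of $\pi'_x$ on $S$ and on $S'$ differ by $o_P(1)$, uniformly in $g$.

It remains to show that $\pi_x=\pi'_x$ for all but $o_P(n)$ points $x\in S\cup S'$. This is immediate if $a_2=0$, so assume $a_2>0$. For all but $o_P(n)$ points $x$, the errors in (4) at $y_1,\dots,y_r$ are at most $Ra_2\rho^\ell$. For such a point, $\pi_x\ne\pi'_x$ implies that $\mathbf v(x)$ lies in one of the slabs
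$$|g_a\Lambda_a-g_b\Lambda_b|\le2R\,a_2\rho^\ell\max(g_a,g_b),\qquad a\ne b. \tag{6}$$
Slabs are convex, so it suffices to bound their measure under $\mathcal L$.

*Case (a).* Put $\Phi=(\phi_1,\phi_2)$. Whp the vectors $\Phi(y_a),\Phi(y_b)\in\mathbb R^2$ have length at most 2. By (5) with $z=\psi_2(y_b)$, whp their determinant is at least $1/(2R\sqrt d)$ in absolute value. On this event, for all weights,
$$|g_a\Phi(y_a)-g_b\Phi(y_b)|\ge\frac{\max(g_a,g_b)}{4R\sqrt d}.$$
The gradient of $g_a\Lambda_a-g_b\Lambda_b$ in the coordinates $\eta$ is
$$d^{-1/2}\sum_{i\le q_0}a_i\big(g_a\phi_i(y_a)-g_b\phi_i(y_b)\big)t_i .$$
Since $a_1\ge a_2$, its length is at least $a_2\max(g_a,g_b)/(8Rd)$. As $\Gamma$ is nonsingular, the slab (6) has measure $O(R^2d\rho^\ell)=o(1)$, uniformly in $g$.

*Case (b).* Here $\phi_1$ is proportional to $\deg^{1/2}$, so we may take $g=1/\phi_1$, and then $g_a=1+o_P(1)$. Also $\tau=0$. Under $\mathcal L$, the variable $g_a\Lambda_a-g_b\Lambda_b$ is therefore normal, with mean
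$$\bar m=\sum_{2\le i\le q_0}a_i\gamma_i\big(\psi_i(y_a)-\psi_i(y_b)\big).$$
For $i\ge3$, Lemma 1(i) shows that $\psi_i(y_a)$ is within $O_P(d^{-1/2})$ of a number determined by the graph and the block of $y_a$. Lemma 4 gives $a_i=o(a_2/R)$ for these $i$. Hence
$$\bar m=a_2\gamma_2(\psi_2(y_a)-z)+o_P\big(a_2/(R\sqrt d)\big)$$
with $z$ as in (5), and whp $|\bar m|\ge a_2/(2R\sqrt d)$. A normal variable with mean $\bar m$ lies in $[-w,w]$ with probability $O(w/|\bar m|)$, whatever its variance. So the slab has measure $O(R^2\sqrt d\rho^\ell)=o(1)$. □

We can now pass from samples to communities.

*Proof of Theorem 1.* For a set $G\subseteq V$, put $\varphi(x)=|N_{|G|}(x)\cap G|/n$, computed in the full lists. Consider the first $\lfloor r|G|/n\rfloor$ sample points in the order $\pi_x$, and let $r\hat\varphi(x)$ be the number of them that lie in $G$. The numbers of sample points in $N_{|G|}(x)$ and in $N_{|G|}(x)\cap G$ are binomial. Hence $|\hat\varphi(x)-\varphi(x)|$ has mean at most $2/\sqrt r$ over the sample.

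Given $G$ and the sample, $\hat\varphi(x)$ depends only on $\pi_x$. So for every 1-Lipschitz function $\zeta:[0,1]\to[0,1]$, the averages of $\zeta(\varphi(x))$ over $S$ and over $S'$ differ by at most $4/\sqrt r$ plus the mean of $\mathrm{TV}(g)$ over the sample. Since $r$ is arbitrary, Lemma 5 shows that whp this difference is $o(1)$. The bound is uniform in $G$ and $\zeta$, and in case (a) also in $g$. We work on this event for all sibling pairs.

Suppose that $C$ is stable with $\beta\ge5/6$, and that $|C\triangle S|<|S|/3$. Let $B$ and $G$ be as in Definition 1. Then $(\alpha+\nu)n<|G|/6$, so $|G|>6|C|/7>|S|/2$.

As in [2, Lemma 2], the blobs $W_x$ are nested or disjoint. Indeed, suppose that blobs $W,W'$ meet, with $|W|\le|W'|$ and $W\not\subseteq W'$. The list of a point in $W\setminus W'$ shows that $|W\cap W'|\le2\alpha n$. The list of a point in $W\cap W'$ shows that $|W|\le|W\cap W'|+2\alpha n$. Together these contradict $|W|>6\alpha n$. So the maximal blobs partition $G$, and at least $5|G|/6$ points of $G$ are great.

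A great point has $n\varphi(x)\ge|G|-(\alpha+\nu)n>5|G|/6$. A point outside $G\cup B$ has $n\varphi(x)\le\alpha n<|G|/6$. Take $\zeta$ to be zero up to $|G|/(6n)$, of slope one up to $5|G|/(6n)$, and constant afterwards. Then the number of great points in $S$ is at most $|(G\cup B)\cap S'|+o(n)$. This gives
$$\tfrac56|G|-|G\setminus S|\le|G\setminus S|+\tfrac16|G|+o(n).$$
Therefore $|C\setminus S|\ge|G|/3-o(n)\ge2|C|/7-o(n)$. Substituting $|C|=|S|-|S\setminus C|+|C\setminus S|$, we obtain
$$5|C\setminus S|+2|S\setminus C|\ge2|S|-o(n).$$
So $|C\triangle S|\ge2|S|/5-o(n)$, a contradiction. □

## 4 Matching Liftings

In this section we show that both thresholds of Theorem 1 are attained, using a single walk length. The weights in part (a) below are the cosine normalization of the leading part of the kernel.

**Theorem 2.** *Let $1\le j\le h$, and fix $\alpha,\nu>0$ with $\alpha+\nu<2^{-j}/7$. Let $K=L^k$, where*
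$$k=\big\lceil\ln n/\ln(\theta_j^2d/9)\big\rceil+1 .$$
*In each of the following cases, whp every planted community of levels $1,\dots,j$ is $(\alpha,1,\nu)$-stable.*

*(a) $d/d_j\to\infty$ and $g(y)=\big((L^kP)(y,y)\big)^{-1/2}$, for any $s\in[0,1/2]$.*

*(b) $d/d_j^{\sqrt2}\to\infty$, $s=1/2$ and $g=\deg^{-1/2}$.*

The guarantee of [2] then applies to all these communities. For $j=1$, the degree conditions hold throughout our range.

*Proof.* If $j\ge2$, then $d\ge d_j$ implies $k=\ln n/\ln d+O(1)$. By (1), we have $\theta_1^k/d=o(\theta_j^k)$ in case (a), and $\theta_1^k/\sqrt d=o(\theta_j^k)$ in case (b). Both statements are trivial if $j=1$. Also $k\to\infty$ and $k=o(\sqrt d)$.

We use Lemma 1, whose proof needs neither non-resonance nor the degree conditions of Theorem 1. For $i$ of level $l$, put $\bar\phi_i=\Pi_l\phi_i$ and $\psi_i=\phi_i/\phi_1$. Then $\mu_i^k=(1+o(1))\theta_l^k$, and
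$$\sum_{i\text{ of level }l}\bar\phi_i(x)\bar\phi_i(y)=n\Pi_l(x,y)+o(1). \tag{7}$$
By Markov's inequality, there is a set $B$ of at most $\min(\alpha/2,\nu)n$ points outside which $\phi_1=1+O(d^{-1/2})$ and $\psi_i=\bar\phi_i+O(d^{-1/2})$ for all $i\le q$. We take $B$ as the set of bad points.

Fix a good point $x$. Multiply its scores by a positive constant so that each good point $y$ has score $(1+o(1))nK(x,y)$. Split this score into a main term $m(y)$, coming from $L^kP$, and a remainder. By Lemma 1(ii),
$$\frac1n\sum_y\big(n\,(L^k(I-P))(x,y)\big)^2\le n(9/d)^k=O(\theta_j^{2k}/d).$$
So the remainder is $o(\theta_j^k)$ outside an exceptional set of $o(n)$ points, uniformly in $x$.

Let $l\le j$. Let $y$ be a good point in the level-$l$ community of $x$, and let $y'$ be a good point outside it. We claim that $m(y)-m(y')\ge\theta_l^k$.

- In case (a), put $\Psi=\big((\mu_i/\mu_1)^{k/2}\psi_i\big)_{2\le i\le q}$, which is $o(1)$ at good points. With a suitable choice of the constant, $m(y)$ is the cosine of the angle between $(1,\Psi(x))$ and $(1,\Psi(y))$. Thus
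$$m(y)=1-\big(\tfrac12+o(1)\big)|\Psi(x)-\Psi(y)|^2,$$
and likewise for $y'$. We have $|\Psi(x)-\Psi(y)|^2=O(\theta_1^k/d+\theta_{l+1}^k)=o(\theta_l^k)$. By (7), $|\Psi(x)-\Psi(y')|^2\ge(2^{l+1}-o(1))\theta_l^k$. The claim follows.

- In case (b), with a suitable choice of the constant,
$$m(y)=1+\sum_{i=2}^q(\mu_i/\mu_1)^k\psi_i(x)\psi_i(y).$$
Replacing $\psi_i(y)$ by $\bar\phi_i(y)$ changes this by $O(\theta_1^k/\sqrt d)=o(\theta_l^k)$, and likewise for $y'$. Let $l'\le l$ be the first level that separates $y'$ from $x$. After the replacement, the levels before $l'$ contribute equally to $y$ and $y'$. By (7), level $l'$ contributes a difference of $(2^{l'}+o(1))\theta_{l'}^k$, and the later levels contribute $o(\theta_{l'}^k)$. The claim follows.

So after $B$ is deleted, every good point lists its own level-$l$ community first, apart from $o(n)$ exceptional points. Let $S$ be a community of level $l$, and let $G=S\setminus B$. A point of $G$ has $o(n)$ outsiders among its first $|G|$ neighbors. A good point outside $G$ has at least $|G|-|B|$ good points in its own community, so at most $|B|+o(n)\le\alpha n$ of its first $|G|$ neighbors lie in $G$.

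Hence $G$ is an $\alpha$-compact blob. Its size is at least $(2^{-j}-\nu)n>6(\alpha+\nu)n$, so Definition 1 holds with $W_x=G$ and $\beta=1$. □

**Note 3.** The sub-communities remain recoverable from the graph below $d_j$. By (7), $n(LP)(x,y)=nM_{xy}+o(1)$ at good points. Ranking by the spectral truncation $LP$ therefore makes every planted community stable throughout our range of degrees. This is consistent with the guarantees for spectral partitioning in [8], and it shows that the obstruction in Theorem 1 comes from the walk lifting.

## 5 Conclusion

We have determined, up to a constant factor, the degree at which walk liftings can bring each level of a planted hierarchy within the guarantee of Balcan and Liang. Within our range of degrees, the top level can always be made stable. Level $j\ge2$ requires degree $d_j$ under the best weights, and degree $d_j^{\sqrt2}$ under the usual normalization of PageRank. These results are asymptotic, and they concern the stability of the lifted lists, not what an arbitrary algorithm could extract from them.

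Several questions remain open. Our lower bounds for $s>0$ omit the resonant degrees, and none of our bounds covers polylogarithmic degrees or coefficients chosen after seeing the graph. It would also be interesting to know whether the threshold persists when each point may apply an arbitrary increasing function to its column of the kernel.
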